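# Learning parts by the softened correlation game: optima, landscape and convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—The softened correlation game is an unsupervised learning principle associated with a network of Hebbian excitation and anti-Hebbian inhibition. We ask what its optima represent, whether it has bad local optima, and whether the network finds good ones. The stimuli are sparse random superpositions of nonnegative, nearly orthogonal parts, which may far outnumber the inputs. The penalty parameters lie in an explicit range, and recovery holds up to a small error averaged over parts. First, with no synaptic competition and at least one neuron per part, every near-optimal solution recovers the parts and their contrasts. Second, with equal-sized binary parts, one neuron per part and weak competition of strength $\tau$, every weight matrix that is optimal within distance $5\tau$ per neuron is close to a permutation of the parts. Third, with no competition and enough neurons per part, the online network nears the global optimum after polynomially many stimuli. This requires initialization by random stimuli, contrasts with a bounded density, fast inhibitory plasticity, and exact optimization of activities. By contrast, the optima of nonnegative similarity matching cannot separate the parts when these far outnumber the inputs and neurons are plentiful.**

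***Index Terms*—neural networks, Hebbian learning, sparse coding**

## I. Introduction

Földiák observed in simulations that a network with Hebbian excitation and anti-Hebbian inhibition can learn individual bars from images of superimposed bars [1]. Networks of this kind were later derived from two optimization principles, the correlation game [2] and nonnegative similarity matching [3]. Luther, Yang and Seung placed both in one family, the softened correlation game [4]. They gave a sufficient condition for strong duality, and found empirically that learning converges when inhibitory plasticity is fast.

These results do not say that the optimum is a useful representation. They also leave open a possibility raised in Ref. [4], that learning stops at a poor local optimum. Here we treat both issues for stimuli composed of parts, a class that includes large versions of the bars problem.

We show that, in a range of penalty parameters, inhibition lets different parts of a stimulus be processed almost independently, while neurons compete for each single part. Three theorems follow. Theorem 1 identifies the near-optimal solutions with the parts. Theorem 2 shows that, for binary parts and one neuron per part, weak synaptic competition leaves no bad optimum that is optimal over more than a small radius. Theorem 3 shows that the online rules of Ref. [4] find a near-optimal solution if there are enough neurons, each initialized with a random stimulus, and activities are optimized exactly. Whitening is not needed, and the inhibitory matrix need not be positive definite.

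Earlier guarantees for these networks are of a different kind. Lipshutz and Lipshutz proved global stability for a linear network, which learns a principal subspace [5]. Nonnegative sources can be separated by adding a whitening layer [6] or by modifying the architecture [7], but only when there are no more sources than inputs. Zylberberg et al. argued that Hebbian learning approximates learning by reconstruction, given that activity stays sparse and uncorrelated [8]. Lemma 2 below is a rigorous relative of that idea.

Provable dictionary learning is available for other algorithms. Arora et al. analyzed a neural algorithm driven by reconstruction error, with a separate initialization procedure [9]. Chen et al. analyzed sparse autoencoders with adaptive biases [10]. Christie et al. showed for orthogonal dictionaries that iterated refinement selects the atom with the largest initial correlation [11], and Qu et al. studied the landscape for finding one overcomplete atom [12]. Such methods can recover every atom, and Ref. [9] allows much denser stimuli than we do. Our subject is the correlation game itself, for which we know of no earlier guarantee of recovery or of global optimization.

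## II. Stimuli and learning principle

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $Y_i$ for row $i$ of a matrix, and $\mathbf 1$ for the all-ones vector.

The *parts* are nonnegative unit vectors $a_1,\dots,a_N\in\mathbb R^m$ with $a_j\cdot a_l\le\nu$ for $j\ne l$. They are the columns of $A$. A stimulus contains a uniformly random set $S$ of $k$ parts, with i.i.d. contrasts $c_j\in[1,2]$. Put $s_j=\sigma c_j$ for $j\in S$ and $s_j=0$ otherwise, where $\sigma^2=N/(k\,\mathbb Ec^2)$. Then for $j\neq l$,

$$\mathbb Es_j^2=1,\qquad \mathbb Es_js_l\le\mathbb E[s_j^2\,1_{l\in S}]\le k/N,\qquad \lambda_{\max}(\mathbb Ess^\intercal)\le k. \tag{1}$$

The input vector is any nonnegative $u$ with

$$u=As+\xi,\qquad \|u\|\le N,\qquad \mathbb E\|\xi\|^2\le\nu kN. \tag{2}$$

The error $\xi$ may depend on $s$. For nonnegative vectors $v_j$, the entrywise maximum satisfies

$$\Big\|\sum_jv_j-\max_jv_j\Big\|^2\le\sum_{j\ne l}v_j\cdot v_l . \tag{3}$$

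So Eq. (2) covers the nonlinear superposition $u=\max_js_ja_j$. Bars on an $h\times h$ grid have $N=2h$ and $\nu=1/h$. Graphs of polynomials of degree at most $r$ over a field of size $h$ have $m=h^2$, $N=h^{r+1}$ and $\nu=r/h$ [13].

There are $n\ge N$ neurons. A *response* is a random vector $x\in[0,n^2]^n$ jointly distributed with $(s,u)$. The large cap $n^2$ ensures that optimal activities exist. Define

$$C=\mathbb Exu^\intercal,\qquad Q=\mathbb Exx^\intercal,\qquad B=\mathbb Exs^\intercal .$$

The softened correlation game [4] is the maximization of

$$F(x)=\max_{W\ge0}\{\langle W,C\rangle-\Phi(W)\}-\Pi(x), \tag{4}$$

$$\Phi(W)=\tfrac12\|W\|^2+\tfrac\kappa2\|W\mathbf 1\|^2,\qquad \Pi(x)=\frac1{4\mu}\big\|[Q-D]^+\big\|^2 .$$

The matrix $D$ has $1$ on the diagonal and $p^2$ elsewhere. We have chosen units in which the parameters $\gamma$ and $q$ of Ref. [4] equal one. For $\kappa=0$, $F=\frac12\|C\|^2-\Pi$.

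As a function of the excitatory weights, the objective is

$$g(W)=f(W)-\Phi(W),\qquad f(W)=\max_x\{\langle W,C\rangle-\Pi(x)\}. \tag{5}$$

A response is *$\zeta$-optimal for $W$* if it comes within $\zeta$ of this maximum. Note that

$$\Pi(x)=\tfrac12\max_{L\ge0}\{\langle L,Q\rangle-\Psi(L)\},\qquad \Psi(L)=\tfrac\mu2\|L\|^2+\langle D,L\rangle . \tag{6}$$

The laws of responses form a compact convex set. By the minimax theorem [14], $g$ is therefore the function $\min_LR(W,L)$ that excitation ascends under fast inhibition in Ref. [4].

The penalty parameters enter through

$$K=\sqrt{\mu N},\qquad \Delta=\frac{k^2}{K^2}+kK\sqrt\nu+\frac{k^2K^2\sqrt n}{N}. \tag{7}$$

**Standing assumptions.** We assume that $0\le p^2\le K/n$ and that $\Delta$ is below a small absolute constant.

Thus $K$ is well above $k$, but not too large. In particular $K\geq 1$, $k^2\le N$, $\Delta\ge N^{-1/2}$ and $\|s\|_1\le N$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

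**Definition 1.** A pair $(W,x)$ *recovers the parts to accuracy $\varepsilon$* if there are labels $j(i)$ and gains $b_i\ge0$ such that each of

$$\sum_i\|W_i-b_ia_{j(i)}\|^2,\qquad \sum_j\Big|\sum_{i:j(i)=j}b_i^2-1\Big|,\qquad \mathbb E\sum_j\Big(s_j-\sum_{i:j(i)=j}b_ix_i\Big)^2$$

is at most $\varepsilon N$.

On average, then, each feature is a single part, each part is represented, and the neurons labeled by a part report its contrast.

## III. Optima of the game

**Theorem 1.** *Let $\kappa=0$. Then $\max F=N/2\pm O(\Delta N)$. If $\Delta\le\varepsilon\le1/2$ and $F(x)\ge(1/2-\varepsilon)N$, then $(C,x)$ recovers the parts to accuracy $O(\varepsilon)$.*

The proof rests on three lemmas. Call a response *moderate* if $\Pi(x)\le N$. The excess $\Omega=[Q-D]^+$ then satisfies $\|\Omega\|\le2K$.

**Lemma 1.** *For a moderate response, $\lambda_{\max}(Q)\le4K$, $\|B\|_{\rm op}^2\le4kK$, and*

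$$\nu\|B\mathbf 1\|^2\le4\Delta^2N/k,\qquad\|C-BA^\intercal\|^2\le4\Delta^2N/k. \tag{8}$$

*Moreover $\big|\|C\|-\|B\|\big|\le4\Delta\sqrt N$, and for all $Y\ge0$,*

$$|\langle YA^\intercal,C\rangle-\langle Y,B\rangle|\le4\Delta\sqrt{N/k}\,\big(\|Y\|+\sqrt\nu\,\|Y\mathbf 1\|\big). \tag{9}$$

*If $T$ is a set of $r$ parts and $j\in T$, then*

$$\mathbb E[x_is_j1_{|S\cap T|\ge2}]\le2\sqrt{rkK/N}. \tag{10}$$

*Proof.* Entrywise, $0\le Q\le I+p^2\mathbf 1\mathbf 1^\intercal+\Omega$, so $\lambda_{\max}(Q)\le1+3K$. Cauchy–Schwarz and Eqs. (1), (2) give $\|B\|_{\rm op}^2\le4kK$, $\|\mathbb Ex\xi^\intercal\|^2\le4\nu kKN$, and Eq. (10). Since $\nu k^2K\le\Delta^2$, Eq. (8) follows. For the remaining claims, combine Eq. (8) with

$$0\le\langle YA^\intercal,Y'A^\intercal\rangle-\langle Y,Y'\rangle\le\nu\|Y\mathbf 1\|\|Y'\mathbf 1\|,$$

which holds for all $Y,Y'\ge0$. □

The next lemma adapts the Halász–Montgomery method for almost orthogonal vectors [15]. It uses nonnegativity to turn an entrywise bound on $Q$ into a bound on decoding error.

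**Lemma 2.** *Let $x$ be moderate, $H\ge0$ an $n\times N$ matrix, and $I_{ij}\in\{0,1\}$ random variables. Put*

$$B'_{ij}=\mathbb E[x_is_jI_{ij}],\qquad z_{ij}=\frac{\mathbb E[x_i^2I_{ij}]}{\max(1,Q_{ii})},\qquad\hat s_j=\sum_iH_{ij}x_iI_{ij}.$$

*Then*

$$\mathbb E\|s-\hat s\|^2\le N-2\langle H,B'\rangle+\sum_{ij}H_{ij}^2z_{ij}+3K\|HH^\intercal\|. \tag{11}$$

*If $H\le\beta B$ entrywise, the last term is $O(\beta^2\Delta N)$.*

*Proof.* Expand the square. We have $\mathbb E[x_i^2I_{ij}]\le z_{ij}+\Omega_{ii}$, and $\mathbb E[x_ix_lI_{ij}I_{lj}]\le p^2+\Omega_{il}$ for $i\ne l$. Hence

$$\mathbb E\|\hat s\|^2\le\sum_{ij}H_{ij}^2z_{ij}+\langle p^2\mathbf 1\mathbf 1^\intercal+\Omega,HH^\intercal\rangle .$$

The first matrix in the inner product has norm at most $3K$. Finally, $\|BB^\intercal\|\le\sqrt N\|B\|_{\rm op}^2\le4kK\sqrt N$. □

An *assignment* is an $n\times N$ matrix $\pi\ge0$ with column sums at most one. For $Y\ge0$ define

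$$\lambda_i(Y,\pi)=\Big(\sum_j\pi_{ij}Y_{ij}^2\Big)^{1/2}.$$

**Lemma 3.** *For every $Y\ge0$ and assignment $\pi$, some response has $\Pi\le\Delta N$ and $\langle Y,B\rangle\ge\sum_i\lambda_i(Y,\pi)-\|Y\|/\sqrt n$.*

*Proof.* Delete the entries of $\pi$ below $n^{-2}$. This lowers $\sum_i\lambda_i$ by at most $\|Y\|/\sqrt n$. Let each part $j\in S$ independently pick at most one neuron, picking $i$ with probability $\pi_{ij}$. Set

$$x_i=\lambda_i^{-1}\sum_{j\text{ picks }i}Y_{ij}s_j,$$

or $x_i=0$ if $\lambda_i=0$. Then $x_i\le n\|s\|_1\le n^2$ and $Y_i\cdot B_i\ge\lambda_i$.

Terms of $Q$ involving one part are diagonal and contribute at most one to each $Q_{ii}$. Terms involving two parts contribute at most $(k/N)e_ie_l$ to $Q_{il}$, where $e_i^2=\sum_j\pi_{ij}$, by Eq. (1) and Cauchy–Schwarz. Since $\sum_ie_i^2\le N$, we get $\|\Omega\|\le k$ and $\Pi\le k^2N/(4K^2)$. □

*Proof of Theorem 1.* Lemma 3, with $Y=\pi$ an identity block, and Lemma 1 give $\max F\ge N/2-O(\Delta N)$.

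Now let $x$ be moderate. Choose $j(i)$ to maximize $\mathbb E[x_i^21_{j\in S}]$. Let $I_{i,j(i)}=1_{j(i)\in S}$. For other $j$, let $I_{ij}$ indicate that $j\in S$ and $j(i)\notin S$. For these other $j$, the quantity $\mathbb E[x_i^2I_{ij}]$ is at most both $\mathbb E[x_i^2I_{i,j(i)}]$ and $Q_{ii}-\mathbb E[x_i^2I_{i,j(i)}]$. Hence $z_{ij}\le1/2$.

If $v_{j(i)}=0$, then $\mathbb E[(v\cdot s)^21_{j(i)\in S}]\le k^2\|v\|^2/N$ by Eq. (1). Therefore

$$\|B-B'\|^2\le4nKk^2/N\le4\Delta^2N .$$

Write $B'=B^{(1)}+B^{(2)}$, where $B^{(1)}$ contains the entries $b_i=B_{i,j(i)}$. Lemma 2 with $H=B'$ gives

$$\|B^{(1)}\|^2+\tfrac32\|B^{(2)}\|^2\le N+O(\Delta N).$$

With Lemma 1 this yields

$$\|C\|^2=\|B'\|^2+O(\Delta N)\le N-\tfrac12\|B^{(2)}\|^2+O(\Delta N). \tag{12}$$

In particular, moderate responses have $\|B\|^2,\|C\|^2\le2N$.

For $\theta\le1$ we have $\Pi(\theta x)\le\theta^4\Pi(x)$. So if $x$ is not moderate, there is $\theta<1$ such that

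$$\theta x\text{ is moderate and }\Pi(x)\ge N/\theta^4. \tag{13}$$

Then $F(x)\le N/\theta^2-N/\theta^4<0$. Together with Eq. (12), this proves the upper bound on $F$.

If $F(x)\ge(1/2-\varepsilon)N$, then $x$ is moderate, and Eq. (12) gives $\|B^{(2)}\|^2=O(\varepsilon N)$ and $\|B^{(1)}\|^2\ge N-O(\varepsilon N)$. By Eq. (8), $\|C-B^{(1)}A^\intercal\|^2=O(\varepsilon N)$. This is the first condition of Definition 1. Lemma 2 with $H=B^{(1)}$ and $I_{ij}\equiv1$ gives the third.

For the second, let $\beta_j$ be the norm of column $j$ of $B^{(1)}$, and let $J=\{j:\beta_j>1\}$. Apply Lemma 2 again with the columns outside $J$ set to zero. The left side of Eq. (11) is at least $N-|J|$, so $\sum_{j\in J}(\beta_j^2-1)=O(\Delta N)$. Since $\sum_j\beta_j^2\ge N-O(\varepsilon N)$, the second condition follows. □

## IV. Local optima under synaptic competition

In this section $n=N$, and the parts are *binary*: each is the normalized indicator of $d$ inputs. The strength of competition is $\tau=\kappa d$. Call $W\ge0$ a *$\delta$-local maximum* if $g(W')\le g(W)$ for all $W'\ge0$ with $\max_i\|W_i'-W_i\|\le\delta$.

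**Theorem 2.** *For every $0<\tau\le1/100$ and $\varepsilon>0$ there is $\Delta_0>0$ with the following property. If $n=N$, the parts are binary and $\Delta\le\Delta_0$, then every $5\tau$-local maximum of $g$ satisfies*

$$\sum_i\Big\|W_i-\frac{a_{j(i)}}{1+\tau}\Big\|^2\le\varepsilon N$$

*for some permutation $j(\cdot)$.*

The learned features have norm close to one, and $\tau$ may be arbitrarily small. The theorem does not exclude local maxima of smaller radius.

We fix $\tau$ and write $o(\cdot)$ for the limit $\Delta\to0$. Constants may now depend on $\tau$. We first need a converse to Lemma 3.

**Lemma 4.** *If $x$ is moderate, $Y\ge0$ and $\|Y\mathbf 1\|^2=O(N)$, then some assignment satisfies $\langle Y,B\rangle\le\sum_i\lambda_i(Y,\pi)+o(N)$.*

*Proof.* Let $T_i$ index the $r$ largest entries of $Y_i$. The other entries of $Y$ have squared norm at most $\|Y\mathbf 1\|^2/r$, so they contribute $O(N/\sqrt r)$. Let $I_{ij}$ indicate $S\cap T_i=\{j\}$, so that $\sum_jz_{ij}\le1$. By Eq. (10), replacing $B$ with $B'$ on the sets $T_i$ costs $O(\sqrt r\Delta N)$.

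Put $H_{ij}=B'_{ij}/(z_{ij}+r^{-2})$ and $\tilde\pi_{ij}=H_{ij}B'_{ij}$. Cauchy–Schwarz gives

$$Y_i\cdot B'_i\le\sqrt{1+1/r}\;\lambda_i(Y,\tilde\pi).$$

Let $J$ be the set of columns of $\tilde\pi$ whose sum exceeds one, and apply Lemma 2 to $H$ restricted to $J$. Since $H_{ij}^2z_{ij}\le\tilde\pi_{ij}$ and $H\le r^2B$,

$$\sum_{j\in J}\Big(\sum_i\tilde\pi_{ij}-1\Big)=O(r^4\Delta N).$$

Normalizing these columns produces an assignment $\pi$. It lowers $\sum_i\lambda_i$ by at most $\|Y\|\big(\sum_{ij}(\tilde\pi_{ij}-\pi_{ij})\big)^{1/2}=O(r^2\sqrt\Delta N)$. Take $r=\lceil\Delta^{-1/5}\rceil$. □

*Proof of Theorem 2.* We transfer the problem to the coefficients of the parts, and then test it with three perturbations.

*Coefficients.* Let $x$ be optimal for $W$. The concave function $W'\mapsto\langle W',C\rangle-\Phi(W')-\Pi(x)$ lies below $g$ and touches it at $W$. Hence $W$ maximizes it over $W'\ge0$, which means

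$$W_i=[C_i-\kappa\|W_i\|_1]^+,\qquad\langle W,C\rangle=2\Phi(W).$$

By strong convexity of $\Phi$, this map from $C$ to $W$ is 1-Lipschitz. Comparing $x$ with $\theta x$ as $\theta\uparrow1$ gives $4\Pi\le\langle W,C\rangle\le\|C\|^2$. Thus $\frac12\|C\|^2\ge\Pi$, and $x$ is moderate by the argument after Eq. (13).

Let $\phi(y)=\frac12\|y\|^2+\frac\tau2\|y\|_1^2$, and let $Y_i$ maximize $y\cdot B_i-\phi(y)$ over $y\ge0$. Then $Y_i=[B_i-\theta_i]^+$, where $\theta_i=\tau\|Y_i\|_1$. By Eq. (1) and $k/N\le\tau$,

$$2\phi(Y_i)=Y_i\cdot B_i\le\sqrt{2Q_{ii}\phi(Y_i)},\qquad\text{so}\qquad2\phi(Y_i)\le Q_{ii}\le1+\Omega_{ii}. \tag{14}$$

Define $\tilde C_i=Y_iA^\intercal+\max_j\{\min(B_{ij},\theta_i)a_j\}$. The second term is at most $\theta_i/\sqrt d=\kappa\|Y_iA^\intercal\|_1$, with equality on the support of $Y_iA^\intercal$. So the map above sends $\tilde C$ exactly to $YA^\intercal$. Eqs. (3) and (8) then give

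$$\|W-YA^\intercal\|\le\|C-\tilde C\|=O(\Delta\sqrt N). \tag{15}$$

Since $\|\Omega\|^2=o(N)$, Eqs. (14) and (15) show that any $o(N)$ rows contribute $o(N)$ to each of $\sum_i\phi(Y_i)$, $\|W\|^2$ and $\Phi(W)=\frac12\langle W,C\rangle$.

Define $G(Y,\pi)=\sum_i[\lambda_i(Y,\pi)-\phi(Y_i)]$. By Eqs. (9), (15) and Lemma 4, there is an assignment $\pi$ with

$$g(W)\le\tfrac12\langle W,C\rangle=\langle Y,B\rangle-\sum_i\phi(Y_i)+o(N)\le G(Y,\pi)+o(N).$$

Let $\mathcal R$ be any set of $N-o(N)$ rows. Suppose that $Y'\ge0$ is supported on $\mathcal R$, that $\|Y'\mathbf 1\|^2=O(N)$, and that $\|W_i-Y'_iA^\intercal\|\le5\tau$ for $i\in\mathcal R$. Form $W'$ by replacing these rows of $W$ with $Y'_iA^\intercal$. Lemma 3 and Eq. (9) give $g(W')\ge G(Y',\pi')-o(N)$ for every assignment $\pi'$. Local maximality therefore implies

$$G(Y',\pi')\le G(Y,\pi)+o(N). \tag{16}$$

Take for $\mathcal R$ the rows with $Q_{ii}\le2$ and $\|W_i-Y_iA^\intercal\|\le\tau$. The other rows contribute $o(N)$ to $G$ and are dropped.

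*Each neuron has one part.* Let $y_i=Y_{i,j(i)}$ be a largest entry of $Y_i$, and put $l_i=\|Y_i\|_1-y_i$. Greedily split the entries of the row into two groups with sums $l',l''\ge l_i/2$. Let $\alpha',\alpha''$ be their shares of $\lambda_i^2$, with $\alpha'+\alpha''=1$, chosen arbitrarily if $\lambda_i=0$.

Multiply the first group by $\sqrt{1\pm\tau\alpha''}$ and the second by $\sqrt{1\mp\tau\alpha'}$. This preserves $\lambda_i$. Averaged over the two signs, it preserves every term of $\phi$ except the cross term $\tau l'l''$. That term is multiplied by at most $1-\tau^2/8$, because

$$\Big(\sqrt{(1+a)(1-b)}+\sqrt{(1-a)(1+b)}\Big)^2\le4-(a+b)^2 .$$

So one choice of sign gains at least $\tau^3l_i^2/32$. By Eq. (14), $Y_iA^\intercal$ moves by at most $2\tau$ once $\nu\le\tau$. Applying Eq. (16) to all rows at once gives $\sum_{i\in\mathcal R}l_i^2=o(N)$.

Remove $o(N)$ more rows, so that $\|W_i-y_ia_{j(i)}\|\le\tau$ on $\mathcal R$. Group the rows of $\mathcal R$ by label, and call a part *occupied* if its group is nonempty. Put $P_j^2=\sum_{i:j(i)=j}y_i^2$. By Cauchy–Schwarz,

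$$G(Y,\pi)\le\sum_j\Big[P_j-\frac{1+\tau}2P_j^2\Big]+o(N).$$

The sum on the right is attained by keeping only the entries $y_i$ and setting $\pi_{i,j(i)}=y_i^2/P_{j(i)}^2$, with $0/0=0$. We now perturb this configuration.

*Each occupied part has the right weight.* Let $P_*=1/(1+\tau)$. Rescale each group to have norm $(1-\tau)P_j+\tau P_*$, using any nonnegative direction if $P_j=0$, and update $\pi$ accordingly. Each row moves by at most $2\tau$, and the group gains at least $\tau(P_j-P_*)^2/2$. By Eq. (16),

$$\sum_{j\text{ occupied}}(P_j-P_*)^2=o(N). \tag{17}$$

*Almost every part is occupied.* Suppose that $U$ parts are unoccupied. Choose one largest row in each group. At least $U-o(N)$ rows are left over, and they satisfy $y_i^2\le P_{j(i)}^2/2$. By Eq. (17), only $o(N)$ rows have both $y_i>1/2$ and $P_{j(i)}>1.1$. The remaining leftover rows have $y_i\le0.8$ and $\lambda_i=y_i^2/P_{j(i)}\le0.55$.

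Match $U-o(N)$ of them to distinct unoccupied parts. Give each the coefficient $z=4\tau$ on its new part, with assignment probability one. Each gains

$$\sqrt{\lambda_i^2+z^2}-\lambda_i-\frac{1+\tau}2z^2-\tau y_iz\ \ge\ z^2\Big(\frac1{1.14}-0.505-0.2\Big)\ \ge\ 2\tau^2 .$$

Hence $U=o(N)$ by Eq. (16). All but $o(N)$ rows are therefore alone in their groups. Extend their labels to a permutation, and apply Eqs. (15) and (17) and the bound on $\sum_il_i^2$. □

## V. Convergence of the online network

We return to general parts and $\kappa=0$. At each step the algorithm of Ref. [4] draws an independent stimulus $u$ and performs

$$x\in\arg\max_{x\in[0,n^2]^n}\big\{x^\intercal Wu-\tfrac12x^\intercal Lx\big\}, \tag{18}$$

$$W\leftarrow W+\eta_W(xu^\intercal-W),\qquad L\leftarrow[L+\eta_L(xx^\intercal-D-\mu L)]^+. \tag{19}$$

Ties may be broken by any measurable rule. We write $W^\ell,L^\ell$ for the weights at step $\ell$. Initially $L^0=I$, and row $i$ of $W^0$ is $\sqrt{k/n}\,u^{(i)}$, where the $u^{(i)}$ are independent stimuli. Each neuron thus starts as a mixture of $k$ parts with comparable coefficients.

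For a block of consecutive steps, the *block response* is the solution of Eq. (18) for a fresh stimulus, using the weights at a uniformly random step of the block.

**Theorem 3.** *Let $\kappa=0$, and let the contrasts have a bounded density. All constants below may depend on this bound. Suppose that*

$$\varepsilon=\sqrt{k(\Delta+N/n)}$$

*is below a small constant, and let $T\ge\log(k/\varepsilon)$. There is $\eta_*\ge1/\mathrm{poly}(n,T)$ such that the following holds whenever $0<\eta_L\le\eta_*$ and $0<\eta_W\le\eta_*\eta_L$, for a suitable division of the steps into equal blocks.*

*With probability at least $0.99$, at every step $\ell$ with $\log(k/\varepsilon)\le\eta_W\ell\le T$,*

$$g(W^\ell)\ge\max g-O(\varepsilon N),$$

*and $W^\ell$ together with the current block response recovers the parts to accuracy $O(\varepsilon)$.*

For fixed $k$, any accuracy is reached by taking $K$ and $n/N$ to be large constants, provided $\nu$ and $1/N$ are small. Sparsity may also grow: $K=k^2$ and $n=k^2N$ give $\varepsilon\to0$ as $k\to\infty$ with $k\le\min(N,1/\nu)^{1/20}$.

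The proof has three steps. Competition for parts makes the first near-optimal response almost globally optimal. Inhibitory plasticity keeps supplying near-optimal responses. Excitatory plasticity then raises $g$ to the value of that first response.

**Lemma 5.** *With probability at least $0.995$, $\|W^0\|^2=O(kN)$ and every response that is $1$-optimal for $W^0$ has $F(x)\ge N/2-O(\varepsilon N)$.*

*Proof.* Let $Y_i=\sqrt{k/n}\,s^{(i)}$, with support $S_i$. Let $y_i=Y_{i,j(i)}$ be its largest entry, so that $y_i^2\le4N/n$. Put

$$P^2=\frac nN\mathbb Ey_i^2\in[1,4],\qquad P_j^2=\sum_{i:j(i)=j}y_i^2,\qquad\alpha=\frac\varepsilon k .$$

Then $\Delta+N/n=k\alpha^2=\alpha\varepsilon$. Call a row *tied* if its second largest entry exceeds $(1-\alpha)y_i$. This requires the top two contrasts to differ by less than $2\alpha$, which has probability $O(k\alpha)$.

By Markov's inequality, the following hold together with probability at least $0.995$:

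1. $\|W^0-YA^\intercal\|=O(\Delta\sqrt N)$, by Eq. (2).
2. $\|YY^\intercal\|=O(k\sqrt N)$, since $\mathbb E|S_i\cap S_l|^2\le2k^2/N$ for $i\ne l$.
3. $\sum_iy_i^2=P^2N+O(\sqrt N)$.
4. $\sum_j(P_j^2-P^2)^2=O(N^2/n)$, since $P_j^2$ has mean $P^2$ and variance at most $16N/n$.
5. There are $O(k\alpha n)$ tied rows.

Also $\|Y\|^2\le4kN$ and $\nu\|Y\mathbf 1\|^2\le4N$. This bounds $\|W^0\|$. By Eq. (9), it also gives $\langle W^0,C\rangle=\langle Y,B\rangle+O(\Delta N)$ for moderate responses.

Apply Lemma 3 with $\pi_{i,j(i)}=y_i^2/P_{j(i)}^2$, for which $\sum_i\lambda_i=\sum_jP_j$. Use $\sqrt t\ge1+\frac12(t-1)-\frac12(t-1)^2$ with $t=P_j^2/P^2$. Items 3 and 4 yield

$$f(W^0)\ge PN-O(\alpha\varepsilon N). \tag{20}$$

Let $Y^*$ contain only the entries $y_i$, and let $a\in\{0,\alpha\}$. The squared row maxima of $Y-aY^*$ sum to at most $(1-a)^2P^2N+O(\alpha\varepsilon N)$, by items 3 and 5. For moderate $x$, apply Lemma 2 with

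$$H=\frac{Y-aY^*}{(1-a)P},\qquad I_{ij}=1_{S\cap S_i=\{j\}} .$$

Here $\sum_jz_{ij}\le1$, and item 2 makes the last term of Eq. (11) $O(\Delta N)$. By Eq. (10), $\langle H,B-B'\rangle=O(k^2\sqrt{Kn})=O(\Delta N)$. Hence

$$\langle Y-aY^*,B\rangle\le(1-a)PN+O(\alpha\varepsilon N). \tag{21}$$

Taking $a=0$ shows that moderate responses have $\langle W^0,C\rangle\le hN$, where $h=P+O(\alpha\varepsilon)\le3$. By Eq. (13), all other responses have

$$\langle W^0,C\rangle-\Pi\le hN/\theta-N/\theta^4\le(h-1)N .$$

In view of Eq. (20), a $1$-optimal response must be moderate. Subtracting Eq. (21) with $a=\alpha$ from its near-optimality inequality gives

$$\alpha\langle Y^*,B\rangle-\Pi\ge\alpha PN-O(\alpha\varepsilon N).$$

Divide by $\alpha P\le1$, and use $\frac12\|B\|^2\ge\langle Y^*,B\rangle/P-\|Y^*\|^2/(2P^2)$ with item 3. We obtain $\frac12\|B\|^2-\Pi\ge N/2-O(\varepsilon N)$. Lemma 1 replaces $B$ by $C$. □

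For $\eta_W,\eta_L\le1$, all weights, update directions and matrices $C$ and $[Q-D]^+/\mu$ have norm at most some $\Lambda=\mathrm{poly}(n)$. Indeed, $W^\ell$ is a convex combination of $W^0$ and Hebbian terms, and the entries of $L^\ell$ stay below $n^4/\mu\le n^5$. In particular $f$ is $\Lambda$-Lipschitz.

**Lemma 6.** *Let $0<\zeta\le1$. If $\eta_L$ and $\eta_W/\eta_L$ are below a suitable $1/\mathrm{poly}(n,T,1/\zeta)$, there is a block length for which the following holds with probability at least $0.995$. Let $x^t$ be the block response at time $t=\eta_W\ell$, let $C(t)$ be its input-output correlation, and solve*

$$\dot V=C(t)-V,\qquad V(0)=W^0. \tag{22}$$

*Then up to time $T+1$, $\|W^\ell-V(\eta_W\ell)\|\le\zeta$ and $x^t$ is $\zeta$-optimal for $V(t)$.*

*Proof.* Use blocks of $M$ steps and duration $h=\eta_WM$. Let $C^\ell,Q^\ell$ be the conditional means of $xu^\intercal,xx^\intercal$ at step $\ell$. The terms

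$$xu^\intercal-C^\ell,\qquad xx^\intercal-Q^\ell,\qquad\langle L^\ell,xx^\intercal-Q^\ell\rangle$$

are martingale differences of size $O(\Lambda^2)$. By Chebyshev's inequality and a union bound, all their block averages have norm at most $h$, except with probability $O(\Lambda^4(T+1)\eta_W/h^4)$.

On this event, the distance between $W$ and $V$ at block boundaries obeys $e_{\rm new}\le(1-h)e+O(\Lambda h^2)$. It is therefore $O(\Lambda h)$ at all times.

Put $\psi_\ell(L)=\langle L,Q^\ell\rangle-\Psi(L)$. Eqs. (6) and (18) give

$$f(W^\ell)\le\langle W^\ell,C^\ell\rangle-\tfrac12\psi_\ell(L^\ell). \tag{23}$$

The update of $L$ is projected stochastic gradient ascent on the concave function $\psi_\ell$. As in Ref. [16], expand $\|L^{\ell+1}-L\|^2$ and sum over a block. For every symmetric $L\ge0$ with $\|L\|\le\Lambda$,

$$\frac1M\sum_\ell[\psi_\ell(L)-\psi_\ell(L^\ell)]\le O\Big(\frac{\Lambda^2}{\eta_LM}+\Lambda^2\eta_L+\Lambda h\Big).$$

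Choose $L=[\bar Q-D]^+/\mu$, where $\bar Q$ is the block average of $Q^\ell$. Then the average of $\psi_\ell(L)$ equals $2\Pi(x^t)$. Averaging Eq. (23) shows that $x^t$ is optimal for $V(t)$ up to

$$O\big(\Lambda^2[h+\eta_L+\eta_W/(\eta_Lh)]\big).$$

Take $h$ to be a small multiple of $\zeta/\Lambda^2$, and then take the learning rates small. □

The last lemma is a version, tolerant of errors, of the ascent property of difference-of-convex iterations [17].

**Lemma 7.** *In the setting of Lemma 6, let $0<\delta\le1$. Let $\bar x$ be the uniform mixture of $x^t$ over $[0,\delta]$, with correlation $\bar C$. Then $\bar x$ is $(\zeta+4\delta\Lambda^2)$-optimal for $W^0$, and for $t\le T$,*

$$g(V(t))\ge F(\bar x)-\tfrac12e^{-2t}\|\bar C-W^0\|^2-O\big((1+T)(\delta\Lambda^2+\zeta/\delta^2)\big).$$

*Proof.* The first claim follows from convexity of $\Pi$ in $Q$ and from $\|\dot V\|\le2\Lambda$. Write $v=\dot V$. Since $x^t$ is $\zeta$-optimal, every $V'$ satisfies

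$$g(V')\ge g(V(t))+\langle v(t),V'-V(t)\rangle-\tfrac12\|V'-V(t)\|^2-\zeta. \tag{24}$$

Let $Z(t)=V(t+\delta)-V(t)$. Apply Eq. (24) in both directions between times $t$ and $t+\delta$, and add. This gives $\langle\dot Z,Z\rangle\ge-\|Z\|^2-2\zeta$, and hence

$$\|Z(t)\|^2\ge e^{-2t}\|Z(0)\|^2-2\zeta. \tag{25}$$

Next integrate Eq. (24), with $V'=V(t+r)$, over $t\in[0,t_1]$ and $r\in[0,\delta]$. Since $g(V(t))$ is $O(\Lambda^2)$-Lipschitz in $t$, the differences of $g$ integrate to

$$\tfrac12\delta^2[g(V(t_1))-g(W^0)]+O(\delta^3\Lambda^2).$$

The inner products integrate to

$$\int_0^{t_1}\!\!\int_0^\delta(\delta-r)\langle v(t),v(t+r)\rangle\,dr\,dt=\frac12\int_0^{t_1}\|Z\|^2dt+O(\delta^3\Lambda^2).$$

To verify this equality, expand $\|Z(t)\|^2$ as a double integral of $v$; the error comes from the two ends of the time interval. The last two terms of Eq. (24) contribute $O(T\delta^3\Lambda^2+T\delta\zeta)$.

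Now use Eq. (25) and $Z(0)/\delta=\bar C-W^0+O(\delta\Lambda)$. Up to the stated error,

$$g(V(t_1))\ge g(W^0)+\tfrac12(1-e^{-2t_1})\|\bar C-W^0\|^2 .$$

Finally, $g(W^0)\ge F(\bar x)-\frac12\|\bar C-W^0\|^2$ by Eq. (5). □

*Proof of Theorem 3.* Choose $\delta$ and then $\zeta$, both inverse polynomial in $n$ and $T$, so that $\zeta\Lambda$ and the errors in Lemma 7 are at most one. By Lemma 5, $F(\bar x)\ge N/2-O(\varepsilon N)$ and $\|\bar C-W^0\|^2=O(kN)$. Lemma 7 then gives

$$g(V(t))\ge N/2-O(\varepsilon N)\qquad\text{for }\log(k/\varepsilon)\le t\le T .$$

The same bound holds for $g(W^\ell)$ by Lemma 6, and $\max g=\max F\le N/2+O(\Delta N)$. Furthermore,

$$F(x^t)-\tfrac12\|V(t)-C(t)\|^2\ge g(V(t))-\zeta .$$

So $F(x^t)\ge N/2-O(\varepsilon N)$ and $\|W^\ell-C(t)\|^2=O(\varepsilon N)$. Theorem 1 completes the proof. □

## VI. The role of the penalty function

The theorems allow $p=0$, so the threshold need not be tuned to the statistics of the parts. Two neighboring members of the family, however, do fail.

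**Remark 1** (nonnegative similarity matching). Take $D=0$, $\kappa=0$, $\mu\le1$ and $n\ge m$. For an independent copy $(u',x')$ of $(u,x)$,

$$F(x)=\text{const}-\frac1{4\mu}\mathbb E(x\cdot x'-\mu\,u\cdot u')^2 .$$

The response $\sqrt\mu\,(u,0)$ makes the square vanish, so every optimum does. Pairing $x$ with a basis chosen from its support shows that $x$ is a linear function of $u$. Any linear readout $\hat s$ therefore has rank at most $m$. The top $m$ eigenvalues of $\mathbb Ess^\intercal$ sum to at most $m+k$, so $\mathbb E\|s-\hat s\|^2\ge N-m-k$. Recovery is impossible when $N\gg m$.

**Remark 2** (hard constraint). With $p=0$, the constraint $Q\le D$ allows only one active neuron per stimulus. The readout in Definition 1 then reports at most one part, and its error is at least $(1-4/k)N$.

## VII. Conclusion

On sparse superpositions of nearly orthogonal parts, the softened correlation game has an identifiable solution. With binary parts, one neuron per part and weak synaptic competition, it has no bad optimum of radius $5\tau$. With spare neurons and no competition, the online network finds the solution from random stimuli.

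The guarantees concern most parts rather than all of them, and the permitted sparsity is surely not optimal. Theorem 2 describes the landscape and does not show that learning escapes narrower optima. Theorem 3 covers any prescribed time horizon, but excludes stimuli whose parts all have exactly equal contrast.

Theorem 3 also takes Eq. (18) literally, although recurrent dynamics may settle in a local maximum when $L$ is indefinite. The comparison responses of Lemma 3 have at most $k$ active neurons. The theorem therefore remains true if Eq. (18) is restricted to such vectors, a search over $O(n^k)$ supports. Whether ordinary neural settling is enough remains open.

## References

[1] P. Földiák, "Forming sparse representations by local anti-Hebbian learning," *Biological Cybernetics*, vol. 64, pp. 165–170, 1990.

[2] H. S. Seung and J. Zung, "A correlation game for unsupervised learning yields computational interpretations of Hebbian excitation, anti-Hebbian inhibition, and synapse elimination," arXiv:1704.00646, 2017.

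[3] C. Pehlevan and D. B. Chklovskii, "A Hebbian/anti-Hebbian network derived from online non-negative matrix factorization can cluster and discover sparse features," in *Asilomar Conference on Signals, Systems and Computers*, 2014, pp. 769–775.

[4] K. L. Luther, R. Yang, and H. S. Seung, "Unsupervised learning by a 'softened' correlation game: duality and convergence," in *Asilomar Conference on Signals, Systems and Computers*, 2019.

[5] D. Lipshutz and R. J. Lipshutz, "Global stability of a Hebbian/anti-Hebbian network for principal subspace learning," arXiv:2601.13170, 2026.

[6] C. Pehlevan, S. Mohan, and D. B. Chklovskii, "Blind nonnegative source separation using biological neural networks," *Neural Computation*, vol. 29, pp. 2925–2954, 2017.

[7] D. Lipshutz, C. Pehlevan, and D. B. Chklovskii, "Biologically plausible single-layer networks for nonnegative independent component analysis," *Biological Cybernetics*, 2022.

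[8] J. Zylberberg, J. T. Murphy, and M. R. DeWeese, "A sparse coding model with synaptically local plasticity and spiking neurons can account for the diverse shapes of V1 simple cell receptive fields," arXiv:1109.2239, 2011.

[9] S. Arora, R. Ge, T. Ma, and A. Moitra, "Simple, efficient, and neural algorithms for sparse coding," arXiv:1503.00778, 2015.

[10] S. Chen, H. Sheen, X. Xiong, T. Wang, and Z. Yang, "Taming polysemanticity in LLMs: provable feature recovery via sparse autoencoders," arXiv:2506.14002, 2025.

[11] A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou, and C. Tsogka, "Iterative atom refinement: a monotonicity principle for dictionary learning," arXiv:2609.23812, 2026.

[12] Q. Qu, Y. Zhai, X. Li, Y. Zhang, and Z. Zhu, "Analysis of the optimization landscapes for overcomplete representation learning," arXiv:1912.02427, 2019.

[13] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *Journal of Complexity*, vol. 23, pp. 918–925, 2007.

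[14] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, pp. 171–176, 1958.

[15] H. L. Montgomery, *Topics in Multiplicative Number Theory*. Springer, 1971.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *International Conference on Machine Learning*, 2003.

[17] T. Pham Dinh and H. A. Le Thi, "Convex analysis approach to d.c. programming: theory, algorithms and applications," *Acta Mathematica Vietnamica*, vol. 22, pp. 289–355, 1997.
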